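\documentclass[12pt]{article}
\usepackage{bm,amsmath,amsthm,amssymb,algorithm,algpseudocode,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bb}{\bm\beta}
\newcommand{\z}{\bm z}
\newcommand{\X}{\bm X}
\newcommand{\Z}{\bm Z}
\newcommand{\K}{\bm K}
\newcommand{\G}{\bm G}
\newcommand{\B}{\bm B}
\newcommand{\Q}{\bm Q}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\Lam}{\bm\Lambda}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
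\allowdisplaybreaks

\begin{document}
\title{\bf Optimal Prediction with Predictor Envelopes for Every Spectrum and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor envelope reduces a regression to those eigenvectors of the predictor covariance that are related to the response. The benefit for prediction depends on the cost of estimating these eigenvectors. In this paper, we determine the best possible prediction risk in Gaussian regression with unknown eigenvectors, for every dimension $p$, every spectrum, every profile of envelope scores, and $n$ labeled observations out of $N\ge n$. Up to universal constants, it is the smallest sum of an envelope approximation error and the classical fixed-$p$ variance of the envelope maximum likelihood estimator. This holds whenever the risk is below the noise variance and the signal-to-noise ratio is not exponentially large in $n$. No eigengap is assumed. A tuning-free, polynomial-time regression on selected principal components attains this risk up to the usual cost of subset selection. In the same sense, it matches every rotation-equivariant estimator at every parameter value. As an application, we find the minimax rate over envelopes of dimension $u^*$ for all exponentially decaying spectra. When such a spectrum has condition number about $e$, the signal-to-noise ratio is one and $p\ge n$, consistent prediction is possible if and only if $n\gg u^*\log(ep/u^*)$ and $nN\gg u^*p^2$.
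\end{abstract}

\section{Introduction}
Envelopes reduce a regression to the part of the variables that matters for the fit. They were proposed for the responses by \citet{CLC}. \citet{CHS} carried them over to the predictors and identified the predictor envelope as the target of partial least squares (PLS). When the predictor covariance has distinct eigenvalues, this envelope is spanned by the eigenvectors that are correlated with the response. The NIECE estimator of \citet{ZDM} therefore ranks the principal components (PCs) by their squared covariance with the response, called the \emph{envelope score}. The EgReg estimator of \citet{JK} uses the same scores to guide shrinkage. Unlike principal components regression (PCR) and ridge regression, neither presumes that the high-variance PCs are the useful ones.

How much this approach can gain depends on the cost of estimating the eigenvectors. \citet{CHS} computed that cost for a fixed number of predictors $p$. \citet{CF} bounded the prediction error of PLS as $p$ grows. \citet{JK} compared EgReg with NIECE in any dimension, but their finite-sample result treats the scores as independent of the response, and their limiting result takes the covariance and the scores to be known. These results leave open how small the risk can be in high dimensions, and whether score-guided use of the sample PCs can attain that limit.

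In this paper, we answer both questions for Gaussian data. We also allow unlabeled observations. They arise naturally in chemometrics, where spectra are cheap and reference measurements are costly, and they interpolate between an unknown and a known covariance.

Theoretically, we show that one explicit quantity $\Psi$ is the minimax risk, up to universal constants, for every spectrum and every profile of envelope scores, as long as the risk is below the noise variance. The variance term in $\Psi$ is the fixed-$p$ formula of \citet{CHS}. That formula comes from a first-order expansion of the eigenvectors, yet it gives the correct order when $p$ is arbitrarily large and no single eigenvector can be estimated. We then give an estimator that attains $\Psi$, up to the cost of subset selection, without knowing any parameter. No rotation-equivariant method, however it is tuned, improves on it by more than a constant factor and that cost.

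The formula shows that assuming a known covariance can change the problem entirely. For an evenly spread, well-conditioned spectrum, of order $p$ observations estimate the covariance well in operator norm. With $n$ labels, however, nearly $np^2$ observations are needed before a one-dimensional envelope is as useful as it would be with the covariance known.

Section \ref{sec:model} defines $\Psi$ and reviews earlier work. Section \ref{sec:method} introduces the estimator, Section \ref{sec:theory} states the main results, and Section \ref{sec:examples} evaluates them in examples. Section \ref{sec:discussion} discusses their limits. All proofs are in the appendix.

\section{Envelope Scores and Unknown Eigenvectors}\label{sec:model}
Consider the model
\begin{equation}
y=\bm x'\bb+\sigma\varepsilon,\qquad \bm x\sim N(\bm 0,\Sig),\qquad \varepsilon\sim N(0,1),
\end{equation}
with $\bm x\in\mathbb R^p$ independent of $\varepsilon$ and $\sigma>0$. From $N$ independent copies we observe all of $\bm x_1,\dots,\bm x_N$ and the first $n\le N$ responses. The usual supervised problem is $N=n$. Remark \ref{rem:multi} treats multivariate responses.

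Write $\Sig=\bm V\Lam\bm V'$, where $\bm V=[\bm v_1\cdots\bm v_p]$ is orthogonal and $\Lam$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_p>0$. Ties are allowed. Put $\bb=\bm V\Lam^{-1/2}\bm b$, so that $b_j^2$ is the variance of $y$ explained by the $j$th population PC. The population envelope scores are $\phi_j=(\bm v_j'\Sig\bb)^2=\lambda_jb_j^2$. The prediction risk is
\[
R(\hat\bb)=\E\norm{\hat\bb-\bb}_{\Sig}^2,\qquad \norm{\bm a}_{\Sig}^2=\bm a'\Sig\bm a,
\]
where the expectation is over all of the data.

Throughout, $t=\sigma^2/n$, $r=\min\{p,N\}$, $[r]=\{1,\dots,r\}$ and $a\wedge b=\min\{a,b\}$. The vector $\bm b_J$ agrees with $\bm b$ on $J$ and is zero elsewhere. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

\subsection{Known versus estimated eigenvectors}
If $\bm V$ is known, each PC can be fitted at cost $t$ or discarded at cost $b_j^2$. The resulting benchmark $\sum_j(b_j^2\wedge t)$ is familiar from the theory of hyperrectangles \citep{DLM}.

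If $\bm V$ is estimated, signal leaks from the material PCs into the others. For $J\subseteq\supp\bm b$, define
\[
\rho_k(J)=\frac1N\sum_{j\in J}\frac{b_j^2\lambda_k^2}{(\lambda_j-\lambda_k)^2},
\]
with $\rho_k(J)=\infty$ if $\lambda_k=\lambda_j$ for some $j\in J$, and in particular if $k\in J$. Suppose that $N=n$, the eigenvalues are distinct and $J=\supp\bm b$. In these coordinates, the fixed-$p$ asymptotic covariance of the envelope maximum likelihood estimator \citep{CHS} gives the risk $\sum_k\{t^{-1}+\rho_k(J)^{-1}\}^{-1}$. This is within a factor of two of the quantity $\cV(J)$ below.

\begin{defn}
The \emph{envelope variance} of $J$ and the \emph{envelope risk} of the model are
\begin{equation}\label{eq:psi}
\cV(J)=\sum_{k=1}^p\{t\wedge\rho_k(J)\},\qquad
\Psi=\min_{J\subseteq\supp\bm b}\Psi(J),\quad\text{where }\ \Psi(J)=\norm{\bm b_{J^c}}^2+\cV(J).
\end{equation}
\end{defn}
The definition does not assume that a low-dimensional envelope exists. Each $J$ specifies an approximating envelope, and $\norm{\bm b_{J^c}}^2$ is its approximation error.

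\subsection{Restricted versus unrestricted optimality}
Several recent papers establish optimality within a class of spectral estimators. \citet{Kim} show that, for Gaussian designs with bounded signal-to-noise ratio, tuned PCR is within a constant factor of every monotone spectral filter on every instance. \citet{Lecoiu} find the asymptotically optimal filter in spiked models, and \citet{Lu} estimate an asymptotically optimal filter from the data. Closer to the envelope approach, \citet{SF} threshold the coefficients of the response on the sample PCs. They obtain random-design bounds under eigenvalue decay and minimax optimality for fixed designs. Our benchmark is the best of all estimators, and it is an explicit function of the population parameters.

For estimating a leading eigenspace, \citet{Wahl} proved lower bounds by a Cram\'er--Rao argument under the Haar prior, and our lower bound adapts that idea. The upper bound is the harder direction. Perturbation bounds such as those of \citet{RW} impose relative eigengap conditions, whereas we must handle arbitrary spectra with material eigenvalues in arbitrary positions.

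\section{Envelope-Guided Run Selection}\label{sec:method}
Formula \eqref{eq:psi} suggests that a material eigenvector spreads over sample PCs with neighboring eigenvalues. We therefore select \emph{runs}, that is, sets of consecutive indices. Let $\mathcal A(d,g)$ be the family of sets of PCs that have at most $d$ elements and are unions of at most $g$ runs. Algorithm \ref{alg} defines the estimator $\hat\bb^{\rm run}$. We set $\hat\bb^{\rm run}=\bm 0$ if $n<12$.

\begin{algorithm}[h]
\caption{Envelope-guided run selection}\label{alg}
\begin{algorithmic}[1]
\State Form three disjoint labeled folds of size $n_1=\lfloor n/3\rfloor$.
\State Let $\X$ contain the $N_1=N-2n_1$ predictor vectors outside folds 2 and 3. Compute its singular value decomposition $\X=\widehat{\bm U}\widehat{\bm D}\widehat{\bm V}'$, of rank $r_1=p\wedge N_1$.
\State Let $\bm W$ be $\sqrt{N_1/n_1}$ times the fold 1 rows of $\widehat{\bm U}$, and let $\tilde{\bm y}$ be $n_1^{-1/2}$ times the fold 1 responses.
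\For{all integers $1\le g\le d\le r_1\wedge(n_1/4)$}
\State Set $\bm\alpha^0=\bm 0$. For $i=1,\dots,n$, compute $\bm h=\bm\alpha^{i-1}+\bm W'(\tilde{\bm y}-\bm W\bm\alpha^{i-1})$, choose $A_i\in\mathcal A(d,g)$ to maximize $\norm{\bm h_{A_i}}$, and set $\bm\alpha^i=\bm h_{A_i}$.
\State Let $\hat\bb_{d,g}$ be the least squares fit on fold 2 within the span of $\{\hat{\bm v}_k:k\in A_n\}$.
\EndFor
\State \textbf{Output:} whichever of $\bm 0$ and the $\hat\bb_{d,g}$ has the smallest squared error on fold 3.
\end{algorithmic}
\end{algorithm}

In the first iteration, $h_k^2$ is the sample envelope score of the $k$th PC divided by its sample variance. The later iterations recompute these scores from the residuals, as in iterative hard thresholding \citep{BD,BCDH}. The maximization over $\mathcal A(d,g)$ is a dynamic program with $O(r_1dg)$ states, so the algorithm runs in polynomial time.

The estimator thus differs from NIECE in three main ways: it standardizes the scores, it pools them over runs, and it refits on observations that were not used to compute the PCs.

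\section{Theory}\label{sec:theory}
Our upper bounds assume that
\begin{equation}\label{eq:snr}
\norm{\bm b}^2\le\sigma^2e^{c_0n}
\end{equation}
for a small universal $c_0>0$. Apart from this, $p$, $n\le N$, $\Lam$, $\bm b$ and $\sigma$ are arbitrary.

\subsection{Optimal prediction risk}
Consider all models with eigenvalues $\Lam$ whose envelope scores are at most $\phi_j=\lambda_jb_j^2$. Their minimax risk is
\[
R^*=\inf_{\hat\bb}\ \sup_{\bm V}\ \sup_{\tilde{\bm b}:\,|\tilde b_j|\le|b_j|\text{ for all }j}R(\hat\bb),
\]
where the risk is evaluated at $(\bm V,\tilde{\bm b})$. The estimator may depend on $\Lam$, $\bm b$ and $\sigma$.

\begin{thm}\label{thm:minimax}
We always have $R^*\ge\Psi/62$. Under \eqref{eq:snr}, $R^*\wedge\sigma^2\le C\Psi$, and therefore
\[
R^*\wedge\sigma^2\asymp\Psi\wedge\sigma^2 .
\]
\end{thm}
Both $R^*$ and $\Psi$ are at most $\norm{\bm b}^2$, so $R^*\asymp\Psi$ whenever $\norm{\bm b}\le\sigma$.

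\begin{remark}\label{rem:multi}
For $q$ responses with error covariance $\sigma^2\bm I_q$, let $|b_j|$ be the norm of the $j$th row of $\Lam^{1/2}\bm V'\bb$. Theorem \ref{thm:minimax} then holds with $C$ replaced by $Cq$. For the upper bound, treat each response separately. For the lower bound, place all of the signal in one response.
\end{remark}

\subsection{Finite-sample risk comparison}
Let $M=\{j:b_j^2>t\}$ and $u=|M|$. For distinct eigenvalues, $u$ is at most the envelope dimension. With $\bar u=\max\{u,1\}$, define the selection cost
\[
\pen=\frac{\sigma^2}{n}\,\bar u\log(2+r/\bar u).
\]
\begin{thm}\label{thm:adapt}
Under \eqref{eq:snr}, $R(\hat\bb^{\rm run})\wedge\sigma^2\le C(\Psi+\pen)$.
\end{thm}
The logarithm multiplies only $\bar u$, although the number of selected PCs can be far larger. Corollary \ref{cor:exp} shows that it cannot be removed in general.

An estimator is \emph{equivariant} if replacing each $\bm x_i$ by $\bm O\bm x_i$, for orthogonal $\bm O$, multiplies the estimate by $\bm O$. Without coordinatewise standardization, this includes ridge regression, PCR, PLS, NIECE, EgReg and the likelihood-based envelope estimator. They may be tuned from the data or by an oracle that knows $(\Lam,\bm b,\sigma)$.

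\begin{thm}\label{thm:equiv}
At every parameter value, every equivariant estimator $\tilde\bb$ has $R(\tilde\bb)\ge(\Psi-ut)/47$. Hence, under \eqref{eq:snr},
\[
R(\hat\bb^{\rm run})\wedge\sigma^2\le C\{R(\tilde\bb)+\pen\}.
\]
\end{thm}

\subsection{Approximation by sample PCs}
The upper bounds rest on the following property of principal components. Let $\X$ have $N$ independent $N(\bm 0,\Sig)$ rows and left singular vectors $\hat{\bm u}_k$. For $A\subseteq[r]$, put $\bm P_A=\sum_{k\in A}\hat{\bm u}_k\hat{\bm u}_k'$ and $\Q_A=\bm I-\bm P_A$.

\begin{prop}\label{prop:pc}
For each $J\subseteq\supp\bm b$ there is a set $A\subseteq[r]$, determined by $(\Lam,\bm b,J,t)$ and the singular values of $\X$, with the following properties. It is a union of at most $|J|$ runs, $|A|\le C\cV(J)/t$, and
\[
N^{-1}\E\norm{\Q_A\X\bb}^2\le C\{\Psi(J)+e^{-cN}\norm{\bm b}^2\}.
\]
The same $A$ satisfies the same bound at every $(\bm V,\tilde{\bm b})$ with $|\tilde b_j|\le|b_j|$ for all $j$.
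\end{prop}
The proof has two parts. A resolvent bound that does not involve $p$ controls the leakage out of any one spectral window. A covering argument then chooses the windows so that no logarithm is lost in summing over scales.

\section{Examples}\label{sec:examples}
\subsection{Exponentially decaying spectra}
The simulations of \citet{JK} use $\lambda_k=\lambda_1e^{-\gamma(k-1)}$. For this spectrum, with any $\gamma>0$ and $1\le u^*\le p$, let $R^*(u^*,\tau)$ be the minimax risk over all $\bm V$ and all $\bm b$ with at most $u^*$ nonzero entries and $\norm{\bm b}\le\tau$. These are the models whose envelope has dimension at most $u^*$ and whose signal variance is at most $\tau^2$.

\begin{cor}\label{cor:exp}
If $\tau^2\le\sigma^2e^{c_0n}$, then
\[
R^*(u^*,\tau)\wedge\sigma^2\asymp\min\left\{\sigma^2,\ \tau^2,\ \frac{\sigma^2p}{n},\
\frac{\sigma^2u^*\log(ep/u^*)}{n}+\frac{\tau^2p}{N}+\frac{\sigma\tau}{\gamma}\sqrt{\frac{u^*}{nN}}\right\}.
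\]
\end{cor}

Take $\tau=\sigma$. Without unlabeled data the rate is $\sigma^2(1\wedge p/n)$ for every $u^*$ and $\gamma$. A small envelope in an unknown position therefore gives no improvement in the worst-case rate.

Now also take $\gamma=1/p$, so that the condition number is less than $e$. For $p\ge n$, we have $R^*(u^*,\sigma)/\sigma^2\to0$ if and only if
\[
u^*\log(ep/u^*)=o(n)\qquad\text{and}\qquad u^*p^2=o(nN).
\]
In the second condition the two sample sizes enter only through their product. Table \ref{tbl} gives the rates for $p\le n$.

\begin{table}[h]
\caption{Minimax rate for $\gamma=1/p$, $\tau=\sigma$ and $p\le n$, with $N^*=np^2/\{u^*\log^2(ep/u^*)\}$}\label{tbl}
\centering
\begin{tabular}{lll}\toprule
Total sample size & Rate divided by $\sigma^2$ & Interpretation\\\midrule
$n\le N\le nu^*$ & $p/n$ & same as least squares\\
$nu^*\le N\le N^*$ & $p\sqrt{u^*/(nN)}$ & leakage dominates\\
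$N\ge N^*$ & $u^*\log(ep/u^*)/n$ & same as known covariance\\\bottomrule
\end{tabular}
\end{table}

\subsection{A low-variance material component}
The motivating example of \citet{JK} puts all of the signal on the last PC. For $\gamma=1$ and $\bm b=(0,\dots,0,\tau)'$, formula \eqref{eq:psi} gives $\Psi\asymp\tau^2\wedge\{t+p(t\wedge\tau^2/N)\}$. Let $N=n$, $p\asymp\sqrt n$ and $\tau^2=\sigma^2/\sqrt n$. Then $\hat\bb^{\rm run}$ has risk $O(\sigma^2n^{-1}\log n)$. Regression on the leading population PCs must either drop the last one or keep all $p$, and both choices cost at least $c\sigma^2/\sqrt n$. So with weak signals, envelope-guided selection can gain a power of $n$ without unlabeled data.

\subsection{Abundant regression}
If $\supp\bm b=[u^*]$ and $\lambda_{u^*}\ge2\lambda_{u^*+1}$, then
\[
\Psi\le\frac{\sigma^2u^*}{n}+\frac{4\norm{\bm b}^2}{N\lambda_{u^*}^2}\sum_{k>u^*}\lambda_k^2 .
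\]
Suppose that the immaterial eigenvalues and the signal-to-noise ratio are bounded. The known-envelope rate $\sigma^2u^*/n$ is then attainable once $\lambda_{u^*}$ is of order $\sqrt{p/u^*}$. This is much weaker than the growth of order $p$ in abundant regressions \citep{CF}. Squared tail eigenvalues play a similar role for ridge regression with a negative penalty \citep{TB}.

\section{Discussion}\label{sec:discussion}
We have shown that the classical envelope variance, added to an approximation error, describes the optimal prediction risk for every spectrum and dimension. Regression on sample PCs chosen by their envelope scores attains it up to the cost of selection.

Several questions remain. Our constants are not sharp, and we do not determine the risk when it exceeds the noise variance. The proofs use Gaussianity, and our bounds are not tight in a growing number of responses. We also do not claim that EgReg or NIECE, as originally defined, attains $\Psi$. Finally, Algorithm \ref{alg} splits the sample to simplify its analysis, and we have not studied its numerical performance.

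\begin{thebibliography}{99}\small
\bibitem[Baraniuk et al.(2010)]{BCDH} Baraniuk, R., Cevher, V., Duarte, M., and Hegde, C. (2010). Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 56.
\bibitem[Blumensath and Davies(2009)]{BD} Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27.
\bibitem[Breiman and Freedman(1983)]{BF} Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? \emph{J. Amer. Statist. Assoc.}, 78.
\bibitem[Cheng and Montanari(2024)]{CM} Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.}, 52.
\bibitem[Cook and Forzani(2019)]{CF} Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. \emph{Ann. Statist.}, 47.
\bibitem[Cook et al.(2013)]{CHS} Cook, R. D., Helland, I., and Su, Z. (2013). Envelopes and partial least squares regression. \emph{J. R. Stat. Soc. B}, 75.
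\bibitem[Cook et al.(2010)]{CLC} Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica}, 20.
\bibitem[Dasgupta and Gupta(2003)]{DG} Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22.
\bibitem[Donoho et al.(1990)]{DLM} Donoho, D., Liu, R., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18.
\bibitem[Jacobson and Kwon(2025)]{JK} Jacobson, T. and Kwon, O.-R. (2025). Envelope-guided regularization for improved prediction in high-dimensional multivariate regression. arXiv:2501.11791.
\bibitem[Kim et al.(2026)]{Kim} Kim, J., Fu, H., Bartlett, P., Lee, J. D., and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
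\bibitem[Lalley et al.(2009)]{LLN} Lalley, S., Lawler, G., and Narayanan, H. (2009). Geometric interpretation of half-plane capacity. \emph{Electron. Commun. Probab.}, 14.
\bibitem[Lecoiu et al.(2026)]{Lecoiu} Lecoiu, R., Mukherjee, D., and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
\bibitem[Lu et al.(2026)]{Lu} Lu, T., Goodhill, G., and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
\bibitem[Raskutti et al.(2011)]{RWY} Raskutti, G., Wainwright, M., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57.
\bibitem[Rei\ss{} and Wahl(2020)]{RW} Rei\ss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48.
\bibitem[Silin and Fan(2022)]{SF} Silin, I. and Fan, J. (2022). Canonical thresholding for nonsparse high-dimensional linear regression. \emph{Ann. Statist.}, 50.
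\bibitem[Silverstein(1995)]{Sil} Silverstein, J. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.}, 55.
\bibitem[Tsigler and Bartlett(2023)]{TB} Tsigler, A. and Bartlett, P. (2023). Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wahl(2021)]{Wahl} Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
\bibitem[Zhang et al.(2023)]{ZDM} Zhang, X., Deng, K., and Mai, Q. (2023). Envelopes and principal component regression. \emph{Electron. J. Stat.}, 17.
\end{thebibliography}

\appendix
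\section{Theoretical Proofs}

\subsection{Notation and standard bounds}
Write $\X=\Z\Lam^{1/2}\bm V'$, where $\Z=[\z_1\cdots\z_p]$ is an $N\times p$ standard Gaussian matrix. Then $\X\bb=\Z\bm b$. Let $\K=\X\X'/N=N^{-1}\sum_l\lambda_l\z_l\z_l'$ have eigenvalues $\ell_1\ge\dots\ge\ell_N$. The $r$ nonzero eigenvalues are almost surely distinct, and each $\z_l$ lies in the range of $\K$.

We use the head--tail split of \citet{TB}. For a level $s\ge0$, put
\[
H=\{l:\lambda_l>s\},\qquad \df(s)=\sum_l(1\wedge\lambda_l^2/s^2),\qquad \df(0)=p .
\]
The subscripts $+$ and $-$ denote restriction to $H$ and to its complement, so that $\K=\K_++\K_-$. Let $\bar\lambda=N^{-1}\sum_{l\notin H}\lambda_l$ and $\bm\Delta=\K_--\bar\lambda\bm I$.

If $0\le a_l\le1$ and $\sum a_l^2\le N$, then Bernstein's inequality and a net of the sphere give
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|N^{-1}\sum_la_l(\z_l\z_l'-\bm I)\Big\|>Cx\Big)\le2e^{-xN},\qquad x\ge1 .
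\end{equation}
A standard Gaussian $N\times k$ matrix with $k\le N/16$ has smallest singular value at least $\sqrt N/2$, except with probability $2e^{-cN}$. See \citet{Ver} for these tools. Apply \eqref{eq:bern} with $a_l=\lambda_l/s$ and with $a_l=\lambda_l^2/s^2$, $l\notin H$. If $\df(s)\le N/16$, it follows that for a universal $C_1\ge1$ the event
\[
\mathcal G_s=\big\{\sigma_{\min}(\Z_+)\ge\sqrt N/2,\quad\norm{\bm\Delta}\le C_1s,\quad\norm{\Z_-\Lam_-}\le C_1s\sqrt N\big\}
\]
has probability at least $1-Ce^{-cN}$. Also, for any event $\mathcal B$,
\begin{equation}\label{eq:bad}
N^{-1}\E[\norm{\z_j}^2;\mathcal B]\le2\Pr(\mathcal B)+Ce^{-cN}.
\end{equation}

\subsection{Leakage out of one window}
For $w\in\mathbb C$ with $\eta=\im w>0$, define
\[
L=\frac{|w|}{\eta},\quad\kappa_l=\frac{\lambda_l}{w-\lambda_l},\quad\theta=\frac1N\sum_l|\kappa_l|^2,\quad\vartheta=\theta+\frac{L^2}N,\quad\bar\kappa=\frac1N\sum_l\kappa_l,\quad\zeta=w(1+\bar\kappa),
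\]
\[
\G=(\K-\zeta\bm I)^{-1},\qquad\B=\bm I+w\G,\qquad\delta=N^{-1}\tr\B,\qquad\bm r_l=\z_l+(w-\lambda_l)\G\z_l .
\]
The map $w\mapsto\zeta$ is the one in the equation of \citet{Sil}. \citet{CM} give dimension-free resolvent bounds on the negative real axis. We need one near the spectrum.

\begin{lem}\label{lem:res}
There is a universal $\vartheta_0>0$ such that, if $\vartheta\le\vartheta_0$, then
\[
\text{\rm(i) }\norm{\B}_F^2\le N(2\theta+4L|\delta|),\qquad
\text{\rm(ii) }\E|\delta|^2\le\frac{C\theta L^2}{N^2},\qquad
\text{\rm(iii) }\max_l\E\norm{\bm r_l}^2\le CN\vartheta .
\]
\end{lem}
\begin{proof}
Since $w\kappa_l=\lambda_l+\lambda_l\kappa_l$, we have $\im\zeta=(1-\theta)\eta\ge\eta/2$ and $\norm{w\G}\le2L$. Define $\K_l,\G_l,\B_l,\delta_l$ by deleting the $l$th term of $\K$ and keeping the same $\zeta$. The rank-one bound $|\tr\G-\tr\G_l|\le1/\im\zeta$ gives $|\delta-\delta_l|\le2L/N$. From $\norm{\G}_F^2=\im\tr\G/\im\zeta$ and $w\tr\G/N=\delta-1$,
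\[
\frac{\norm{\B}_F^2}{N}=-1+2\operatorname{Re}\delta+\frac{1+\im(\bar w\delta)/\eta}{1-\theta}\le2\theta+4L|\delta| .
\]
This proves (i). The same bound holds for $(\B_l,\delta_l)$.

\emph{A crude bound.} Split at the level $s=|w|$. Because $1\wedge(\lambda_l/|w|)\le2|\kappa_l|$, we have $\df(|w|)\le4N\theta\le N/16$ and
\[
|\zeta-w-\bar\lambda|=\frac1N\Big|\sum_{l\notin H}\lambda_l\kappa_l+w\sum_{l\in H}\kappa_l\Big|\le2\theta|w|\le|w| .
\]
Fix $l$. Let $\bm a$ be the component of $\z_l$ orthogonal to $\{\z_i:i\in H\setminus\{l\}\}$, and let $\bm\Delta_l=N^{-1}\sum_{i\notin H\cup\{l\}}\lambda_i(\z_i\z_i'-\bm I)$. Then
\[
\norm{\bm a}^2=\bm a'(\K_l-\zeta\bm I)\G_l\z_l\le(\norm{\bm\Delta_l}+3|w|)\norm{\bm a}\norm{\G_l\z_l}.
\]
With $q_l=\z_l'\G_l\z_l/N$, the Sherman--Morrison formula reads
\begin{equation}\label{eq:sm}
(1+\lambda_lq_l)\G\z_l=\G_l\z_l .
\end{equation}
Moreover $|1+\lambda_lq_l|\ge\lambda_l\im q_l=\lambda_l\im\zeta\,\norm{\G_l\z_l}^2/N$. These three facts give
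\begin{equation}\label{eq:crude}
\lambda_l\norm{\G\z_l}\le2L\sqrt N\,\Xi_l,\qquad\text{where}\quad
\Xi_l=1+\frac{\norm{\z_l}}{\sqrt N}+\frac{\sqrt N}{\norm{\bm a}}\Big(3+\frac{\norm{\bm\Delta_l}}{|w|}\Big).
\end{equation}
In particular $\norm{\bm r_l}\le5L\sqrt N\,\Xi_l$. The variable $\norm{\bm a}^2$ is chi-squared with at least $15N/16$ degrees of freedom, and $N\ge1/\vartheta_0$ is large. Together with \eqref{eq:bern}, this shows that $\E\Xi_l^8\le C$ and $\Pr(\Xi_l>C_2)\le Ce^{-cN}$ for a universal $C_2$. Hence $\E[\Xi_l^4;\Xi_l>C_2]\le Ce^{-cN}$.

\emph{A conditional improvement.} Put $\delta_*=(\E|\delta|^2)^{1/2}$ and $h=L\delta_*$, and suppose that $h\le1$. By (i) for $\B_l$,
\[
\E\norm{\B_l\z_l}^2=\E\norm{\B_l}_F^2\le CN(\vartheta+h).
\]
Given $\K_l$, the variable $\epsilon_l=1+wq_l$ has mean $\delta_l$ and variance $2\norm{\B_l-\bm I}_F^2/N^2$. Thus $L^2\E|\epsilon_l|^2\le C(\vartheta+h)$. Multiplying \eqref{eq:sm} by $w$ gives $\bm r_l=\B_l\z_l-\epsilon_l\lambda_l\G\z_l$. We use this identity and \eqref{eq:crude} on $\{\Xi_l\le C_2\}$, and the crude bound on $\bm r_l$ elsewhere. As $L^2\le N$ and $\vartheta\ge1/N$, we obtain
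\begin{equation}\label{eq:rl}
N^{-1}\E[\Xi_l^2\norm{\bm r_l}^2]\le C(\vartheta+h)+CNe^{-cN}\le C(\vartheta+h).
\end{equation}
Since $\lambda_l\G\z_l=\kappa_l(\bm r_l-\z_l)$, it follows that
\begin{equation}\label{eq:Gz}
N^{-1}\E[\Xi_l^2\norm{\lambda_l\G\z_l}^2]\le C|\kappa_l|^2 .
\end{equation}
The gradient of $\delta$ in $\z_l$ is $-2w\lambda_l\G^2\z_l/N^2$. The Gaussian Poincar\'e inequality and \eqref{eq:Gz} therefore give $\E|\delta-\E\delta|^2\le C\theta L^2/N^2$.

To bound the mean, let $f_l=\z_l'\G\z_l/N$. Gaussian integration by parts in $\z_l$ gives
\[
\E f_l=\E\big[(1-\lambda_lf_l)\tr\G/N-\lambda_l\z_l'\G^2\z_l/N^2\big].
\]
After multiplication by $w$ this becomes
\[
(w-\lambda_l)\E f_l=\E\delta-1-e_l,\qquad e_l=\E\big[\delta\lambda_lf_l+w\lambda_l\z_l'\G^2\z_l/N^2\big].
\]
On the other hand, $N^{-1}\sum_l\lambda_lf_l=N^{-1}\tr(\K\G)=\delta+(\delta-1)\bar\kappa$. When we take expectations, the terms in $\bar\kappa$ cancel exactly and leave $\E\delta=-N^{-1}\sum_l\kappa_le_l$. By \eqref{eq:Gz} and the Cauchy--Schwarz inequality, $|e_l|\le C|\kappa_l|(\delta_*+L/N)$. Hence $\delta_*\le C\theta\delta_*+C\sqrt\theta L/N$. For small $\vartheta_0$ this gives (ii) and $h\le C\vartheta\le1/2$. Then \eqref{eq:rl} gives (iii).

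\emph{Removing the condition.} Increase $\eta$ with $\operatorname{Re}w$ fixed. Neither $\theta$ nor $L$ increases, so $h\le1$ implies $h\le1/2$ along the whole ray. Also $h$ is continuous in $\eta$, and it tends to $0$ as $\eta\to\infty$ because $w\G\to-\bm I$ boundedly. So $h\le1/2$ on the whole ray.
\end{proof}

We place windows on the reciprocal scale $\xi_l=1/\lambda_l$. A dyadic interval has the form $I=[m|I|,(m+1)|I|)$, with $m$ an integer and $|I|$ an integer power of two. For a measure $\pi$, put
\[
D(x,I)=|I|+\dist(x,I),\qquad\cP_\pi(I)=\int D(x,I)^{-2}\,d\pi(x).
\]
Let $\mu$ be the counting measure of $\xi_1,\dots,\xi_p$, with multiplicity.

\begin{lem}\label{lem:window}
For each dyadic $I$ with $\mu(I)>0$ there is a possibly empty run $A_I\subseteq[r]$, determined by $I$, $\Lam$ and the $\ell_k$, such that $|A_I|\le C|I|^2\cP_\mu(I)$ and
\[
N^{-1}\E\norm{\Q_{A_I}\z_j}^2\le C\xi_j^2\cP_\mu(I)/N+Ce^{-cN}\qquad\text{whenever }\xi_j\in I .
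\]
\end{lem}
\begin{proof}
Write $I=[m|I|,(m+1)|I|)$ and $S=|I|^2\cP_\mu(I)$. Then $m\ge0$ and $S\ge1$. Let $\xi_j\in I$.

\emph{Case $m\ge6$.} Take $w=(1+\mathrm i/m)/(m|I|)$. Then $L^2=m^2+1$ and $|w-\lambda_j|\le\sqrt2\eta$. We have
\[
\kappa_l=\frac{m|I|}{\xi_l-m|I|+\mathrm i\xi_l/m},\qquad D(\xi_l,I)\le\xi_l/m+2\big|\xi_l-m|I|\big| .
\]
Hence $N\theta\le5m^2S$ and $\vartheta\le7m^2S/N\le7\xi_j^2\cP_\mu(I)/N$. If $\vartheta>\vartheta_0$, the choice $A_I=\emptyset$ works.

Otherwise let $A=\{k\le r:|\ell_k-\zeta|\le3\eta\}$. For $k\in[r]\setminus A$ we have $|1+(w-\lambda_j)/(\ell_k-\zeta)|\ge1/2$, so $\norm{\Q_A\z_j}\le2\norm{\bm r_j}$. For $k\in A$ we have $|1+w/(\ell_k-\zeta)|\ge L/6$, so Lemma \ref{lem:res}(i) gives $|A|\le360S+144N|\delta|/L$. Set $A_I=A$ if $|\delta|\le L/N$, and $A_I=\emptyset$ otherwise. The latter event has probability at most $C\theta$ by (ii). Now (iii) and \eqref{eq:bad} prove the claim.

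\emph{Case $m\le5$.} Put $s_0=1/(6|I|)<\lambda_j$ and split at $s=s_0/(8C_1)$. Since $D(\xi_l,I)\le\xi_l+6|I|$, we have $\df(s_0)\le144S$, and so $\df(s)\le CS$. If $\df(s)>N/16$, take $A_I=[r]$, for which $\Q_{A_I}\z_j=\bm 0$.

Otherwise take $A_I=\{1,\dots,|H|\}$, of size at most $\df(s)$, and write $\Q=\Q_{A_I}$. Let $\bm a$ be the component of $\z_j$ orthogonal to the other columns of $\Z_+$. Then
\[
(\K-\bar\lambda\bm I)\bm a=\lambda_jN^{-1}\norm{\bm a}^2\z_j+\bm\Delta\bm a .
\]
On $\mathcal G_s$ we have $\norm{\bm a}^2\ge N/4$, and Weyl's inequality gives $|\ell_k-\bar\lambda|\le s_0/8$ for $k>|H|$. Applying $\Q$ to the display yields
\[
\frac{\lambda_j}4\norm{\Q\z_j}\le\frac{s_0}8\big(\norm{\Q\z_j}+\norm{\z_j-\bm a}\big)+\norm{\bm\Delta\bm a},
\]
so $\norm{\Q\z_j}\le\xi_j(s_0\norm{\z_j-\bm a}+8\norm{\bm\Delta\bm a})$. Now $\E\norm{\z_j-\bm a}^2=|H|-1$. Also $\bm a$ is independent of $\bm\Delta$, and $\E\bm\Delta^2=(N+1)N^{-2}\sum_{l\notin H}\lambda_l^2\bm I$, so $\E\norm{\bm\Delta\bm a}^2\le2s^2\df(s)$. Therefore $\E[\norm{\Q\z_j}^2;\mathcal G_s]\le C\xi_j^2s_0^2S\le C\xi_j^2\cP_\mu(I)$. On the complement of $\mathcal G_s$ we use \eqref{eq:bad}.
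\end{proof}

\subsection{Choosing the windows}
The next lemma is deterministic. Its first step is a discrete analog of the comparison between area and half-plane capacity \citep{LLN}, and its second step uses a Whitney decomposition. We write $aI$ for the half-open interval concentric with $I$ and of length $a|I|$.

\begin{lem}\label{lem:cover}
Let $\nu$ be a finite measure with $\supp\nu\subseteq\supp\mu$, and let $F(x)=\int(x-y)^{-2}d\nu(y)$. There is a cover $\mathcal I$ of $\supp\nu$ by disjoint dyadic intervals of positive $\nu$-mass such that
\[
\sum_{I\in\mathcal I}\{|I|^2+\nu(I)\}\cP_\mu(I)\le C\int(1\wedge F)\,d\mu .
\]
\end{lem}
\begin{proof}
\emph{Step 1.} Let $\pi$ be a finitely supported measure and $s>0$. Write $I^{(i)}$ for the $i$th dyadic ancestor of $I$. Since $D(x,I)\le D(x,I^{(1)})\le2D(x,I)$, we have $\cP_\pi(I^{(1)})\le\cP_\pi(I)\le4\cP_\pi(I^{(1)})$. Let $\mathcal I(\pi,s)$ consist of the maximal dyadic intervals with $\pi(I)>0$ and $\cP_\pi(I)>s$. They are disjoint, cover $\supp\pi$, and satisfy $\cP_\pi(I)\le4s$. We claim that
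\begin{equation}\label{eq:weak}
s\sum_{I\in\mathcal I(\pi,s)}|I|^2\le C\pi(\mathbb R).
\end{equation}
Rescale $\pi$ so that $s=1$, and put $\omega(T)=\pi(3T)/|T|^2$. If $i$ is the first index with $x\in3I^{(i)}$, then $D(x,I)\ge|I^{(i)}|/2$. So $1<4\sum_{i\ge0}\omega(I^{(i)})$ for $I\in\mathcal I(\pi,1)$, and the Cauchy--Schwarz inequality gives $1\le32\sum_i2^i\omega(I^{(i)})^2$. Equivalently,
\[
|I|^2\le32\sum_{i\ge0}|I|\,|I^{(i)}|\,\omega(I^{(i)})^2 .
\]
Let $\mathcal T$ be the family of dyadic intervals that contain a member of $\mathcal I(\pi,1)$. Each has $\cP_\pi\le4$. Summing over the disjoint $I$ gives
\[
\sum_I|I|^2\le32\sum_{T\in\mathcal T}|T|^2\omega(T)^2=32\int\sum_{T\in\mathcal T:\,y\in3T}\omega(T)\,d\pi(y).
\]
Fix an atom $y$, and let $T_0$ be a shortest interval in the inner sum. That sum has at most three intervals of each length. If one of them has $x\in3T$, then $D(x,T_0)\le2|T_0|+|x-y|\le5|T|$. Summing the geometric series in $|T|^{-2}$ and integrating over $x$ bounds the inner sum by $100\cP_\pi(T_0)\le400$. This proves \eqref{eq:weak}.

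\emph{Step 2.} The set $\Omega=\{F>1\}$ is open and bounded, and it contains $\supp\nu$. Let $\mathcal W$ consist of the maximal dyadic $W$ with $\nu(W)>0$ and $5W\subseteq\Omega$. These are disjoint and cover $\supp\nu$. By maximality, $|W|\le\dist(x,\Omega^c)\le10|W|$ for $x\in3W$. Each point therefore lies in at most 12 of the intervals $3W$, and
\begin{equation}\label{eq:w1}
\sum_W\mu(3W)\le12\mu(\Omega)\le12\int(1\wedge F)\,d\mu .
\end{equation}
For $x\in\mathbb R$, let $x^*$ be a nearest point of $\Omega^c$. Then $F(x^*)\le1\wedge F(x)$. For $y\in W$ we have $|y-x^*|\le2|y-x|+10|W|\le12D(x,W)$. Thus $\sum_W\nu(W)D(x,W)^{-2}\le144F(x^*)$, and integration gives
\begin{equation}\label{eq:w2}
\sum_W\nu(W)\cP_\mu(W)\le144\int(1\wedge F)\,d\mu .
\end{equation}

\emph{Step 3.} For each $W\in\mathcal W$, let $\pi$ be the restriction of $\mu$ to $3W$ and let $s=\cP_\mu(W)$. Keep the members of $\mathcal I(\pi,s)$ that contain an atom of $\nu$ lying in $W$. They cover these atoms, and they are contained in $W$ because $\cP_\pi(W)\le s$. For $x\notin3W$ they satisfy $D(x,I)\ge D(x,W)/2$, so $\cP_\mu(I)\le\cP_\pi(I)+4s\le8s$. By \eqref{eq:weak}, their contribution to the sum in the lemma is at most $C\mu(3W)+8\nu(W)\cP_\mu(W)$. Sum over $W$ and apply \eqref{eq:w1} and \eqref{eq:w2}.
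\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pc}]
Let $\nu$ place mass $b_j^2\xi_j^2/(Nt)$ at $\xi_j$ for each $j\in J$. Then $F(\xi_k)=\rho_k(J)/t$, so $\int(1\wedge F)\,d\mu=\cV(J)/t$. Take $\mathcal I$ from Lemma \ref{lem:cover} and $A=\bigcup_{I\in\mathcal I}A_I$ from Lemma \ref{lem:window}. This is a union of at most $|J|$ runs, and $|A|\le C\cV(J)/t$.

The projection $\Q_A$ is a function of $\K$, which is unchanged when any $\z_j$ changes sign. The cross terms therefore have mean zero, and
\[
\frac{\E\norm{\Q_A\Z\tilde{\bm b}}^2}{N}=\sum_j\tilde b_j^2\,\frac{\E\norm{\Q_A\z_j}^2}{N}
\le\norm{\bm b_{J^c}}^2+Ct\sum_{I\in\mathcal I}\nu(I)\cP_\mu(I)+Ce^{-cN}\norm{\bm b}^2 .
\]
By Lemma \ref{lem:cover}, the middle term is at most $C\cV(J)$.
\end{proof}

\subsection{From in-sample to out-of-sample approximation}
Let $\mathcal D(A)$ be the squared $\Sig$-distance from $\bb$ to the span of $\{\hat{\bm v}_k:k\in A\}$.

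\begin{lem}\label{lem:transfer}
If $\cV(J)<Nt/16$, then for every random set $A\subseteq[r]$,
\[
\E\mathcal D(A)\le C\Big\{\E\big[N^{-1}\norm{\Q_A\X\bb}^2\wedge\norm{\bm b}^2\big]+\Psi(J)+e^{-cN}\norm{\bm b}^2\Big\}.
\]
\end{lem}
\begin{proof}
Split at the smallest $s\ge0$ with $\df(s)\le N/16$, and work on $\mathcal G_s$. The vector $\bm a_0=N\Z_+(\Z_+'\Z_+)^{-1}\Lam_+^{-1}\bm b_+$ satisfies $\K_+\bm a_0=\Z_+\bm b_+$ and $\norm{\bm a_0}\le2\sqrt N\norm{\Lam_+^{-1}\bm b_+}$. Put $\bm a=\bm P_A\bm a_0$. Then $\X'\bm a/N$ lies in the required span, so
\[
\mathcal D(A)^{1/2}\le\norm{\Lam\Z'\bm a/N-\bm b}\le\frac2{\sqrt N}\norm{\K_+\bm a-\Z_+\bm b_+}+\frac{C_1s}{\sqrt N}\norm{\bm a_0}+\norm{\bm b_-}.
\]
Because $\K_++\bm\Delta=\K-\bar\lambda\bm I$ commutes with $\bm P_A$,
\[
\norm{\K_+\bm a-\Z_+\bm b_+}\le\norm{\Q_A\Z_+\bm b_+}+2C_1s\norm{\bm a_0}.
\]
So on $\mathcal G_s$, simultaneously for all $A$,
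\[
\mathcal D(A)\le C\Big\{N^{-1}\norm{\Q_A\X\bb}^2+N^{-1}\norm{\Z_-\bm b_-}^2+\sum_jb_j^2(1\wedge s^2/\lambda_j^2)\Big\}.
\]
The second term has expectation at most the third, and $\mathcal D(A)\le\norm{\bm b}^2$ always. It remains to show that $T=\sum_{j\in J}b_j^2(1\wedge s^2/\lambda_j^2)$ is at most $16\cV(J)$.

This is trivial if $s=0$. Otherwise the numbers $d_k=1\wedge\lambda_k^2/s^2$ sum to $N/16$, and
\[
\rho_k(J)\ge N^{-1}\sum_{j\in J}b_j^2(1\wedge\lambda_k^2/\lambda_j^2)\ge d_kT/N .
\]
Hence $\cV(J)\ge\sum_kd_k(t\wedge T/N)=(Nt\wedge T)/16$. The hypothesis now gives $T\le16\cV(J)$.
\end{proof}

\subsection{The lower bound}
\begin{lem}\label{lem:lower}
Let $\bar R$ be the risk of any estimator, averaged over Haar-distributed $\bm V$. Then $\norm{\bm b_{M^c}}^2\le15\bar R$ and $\Psi\le47\bar R+ut$.
\end{lem}
\begin{proof}
Replacing $\hat\bb$ by $\bm 0$ when $\norm{\hat\bb}>2\norm{\bm b}/\sqrt{\lambda_p}$ never increases the loss, so we may assume that $\hat\bb$ is bounded. In this proof $\E$ includes the average over $\bm V$. With $T_k=\sqrt{\lambda_k}\,\bm v_k'\hat\bb$ and $R_k=\E(T_k-b_k)^2$, we have $\bar R=\sum_kR_k$.

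Fix $k\notin M$. Changing the sign of $\bm v_k$ preserves Haar measure, and the two data distributions have Kullback--Leibler divergence $2b_k^2/t\le2$. The minimum of their densities thus has integral at least $e^{-2}/2>1/15$ \citep[Lemma 2.6]{Tsy}. Since $(T_k-b_k)^2+(T_k+b_k)^2\ge2b_k^2$, we get $R_k\ge b_k^2/15$. This proves the first claim.

Let $J=\{j\in M:|\E T_j-b_j|\le|b_j|/2\}$. For $j\in M\setminus J$ we have $R_j\ge b_j^2/4$. We next show that
\begin{equation}\label{eq:cr}
R_k\ge\{t\wedge\rho_k(J)\}/32\qquad(k\notin M).
\end{equation}
We may assume $J\ne\emptyset$. For $j\in J$ put $d_j=\lambda_j/\lambda_k-1$ and $a_j=b_j/(Nd_j^2+1)$, and let $\tilde\rho=\sum_{j\in J}a_jb_j$. Multiply $\bm V$ on the right by the one-parameter group of rotations whose derivative at the identity is
\[
\dot{\bm v}_k=\sum_{j\in J}a_j\sqrt{\lambda_j/\lambda_k}\,\bm v_j,\qquad\dot{\bm v}_j=-a_j\sqrt{\lambda_j/\lambda_k}\,\bm v_k\quad(j\in J).
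\]
With the data held fixed, $\dot T_k=\sum_{j\in J}a_jT_j$. In terms of $z_{il}=\bm v_l'\bm x_i/\sqrt{\lambda_l}$, the derivative of the log-likelihood is
\[
S=-\sum_{i\le N}\sum_{j\in J}a_jd_jz_{ij}z_{ik}+\frac1\sigma\sum_{i\le n}\varepsilon_i\Big\{b_k\sum_{j\in J}a_j(1+d_j)z_{ij}-\tilde\rho\,z_{ik}\Big\}.
\]
As $b_k^2\le t$,
\[
\E S^2\le\sum_{j\in J}a_j^2\{Nd_j^2+(1+d_j)^2\}+\tilde\rho^2/t\le3\tilde\rho+\tilde\rho^2/t .
\]
By invariance of Haar measure, $\E(T_k-b_k)$ is constant along the rotation. Differentiating it gives $-\E[(T_k-b_k)S]=\sum_{j\in J}a_j\E T_j\ge\tilde\rho/2$. The Cauchy--Schwarz inequality then gives $R_k\ge(t\wedge\tilde\rho)/16$. If $Nd_j^2\le1$ for some $j\in J$, then $\tilde\rho\ge b_j^2/2>t/2$. Otherwise $\tilde\rho\ge\rho_k(J)/2$. This proves \eqref{eq:cr}. Finally,
\[
\Psi\le\Psi(J)\le\sum_{k\notin M}\{b_k^2+t\wedge\rho_k(J)\}+\sum_{j\in M\setminus J}b_j^2+ut\le47\bar R+ut.\qedhere
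\]
\end{proof}

\subsection{Proofs of the main results}
We apply Proposition \ref{prop:pc} and Lemma \ref{lem:transfer} to the matrix $\X$ of Algorithm \ref{alg}. It has $N_1\ge N/3$ rows, which increases $\cV(J)$ by a factor of at most three. Since $N_1t\ge\sigma^2/3$, the hypothesis of Lemma \ref{lem:transfer} holds whenever $\cV(J)\le c\sigma^2$. Also $\Psi\ge\norm{\bm b}^2\wedge t$. So if $c_0$ is small enough, \eqref{eq:snr} makes every remainder $e^{-cn}\norm{\bm b}^2$ below at most $C\Psi$.

Let $A$ be chosen without using fold 2, with $|A|\le n_1/4$ and $n_1\ge4$. The regression of $y$ on $\{\hat{\bm v}_k'\bm x:k\in A\}$ is a Gaussian linear model with error variance $\sigma^2+\mathcal D(A)$. By the inverse Wishart formula \citep{BF}, least squares on fold 2 has conditional risk
\begin{equation}\label{eq:ols}
\mathcal D(A)+\{\sigma^2+\mathcal D(A)\}\frac{|A|}{n_1-|A|-1}\le2\mathcal D(A)+Ct|A| .
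\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Lemma \ref{lem:lower} gives $\Psi\le47R^*+ut$. Its first claim, applied at $\tilde b_j=|b_j|\wedge\sqrt t$, gives $ut\le15R^*$. Hence $\Psi\le62R^*$.

For the upper bound we may assume $\Psi\le c\sigma^2$. Let $J$ attain the minimum in \eqref{eq:psi}. If $J=\emptyset$, use the estimator $\bm 0$. Otherwise $t\le\Psi$, so $n$ is large. The set $A$ of Proposition \ref{prop:pc} does not require knowledge of $\bm V$ or $\tilde{\bm b}$, and $|A|\le C\Psi/t\le n_1/4$. Use least squares on these PCs in fold 2. At any $(\bm V,\tilde{\bm b})$ in the class, apply Lemma \ref{lem:transfer} with $J\cap\supp\tilde{\bm b}$. Together with Proposition \ref{prop:pc} it gives $\E\mathcal D(A)\le C\Psi$, and \eqref{eq:ols} bounds the risk by $C\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
We may assume $\Psi+\pen\le c\sigma^2$, so that $n$ is large. Let $J_0$ attain the minimum in \eqref{eq:psi} and put $J=J_0\cap M$. Since $t|J_0|\le\cV(J_0)$, we have $\Psi(J)\le2\Psi$. We first show that one fixed candidate has risk at most $C(\Psi+\pen)$. If $J=\emptyset$, the candidate $\bm 0$ does.

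\emph{Selection.} Otherwise take $A$ from Proposition \ref{prop:pc}, and put $d=r_1\wedge\lfloor C\cV(J)/t\rfloor$ and $g=d\wedge|J|$. Then $A\in\mathcal A(d,g)$ and $1\le g\le d\le n_1/4$. A union of runs is determined by their endpoints, so $\log|\mathcal A(d,g)|\le Cg\log(2+r/g)$. This bound increases with $g$, and $g\le u$. Hence
\[
k_*:=d+\log|\mathcal A(d,g)|\le C(\Psi+\pen)/t,
\]
which is at most a small multiple of $n$.

The algorithm does not depend on the signs of the singular vectors, so we may take $\widehat{\bm V}$ to be a function of $\X'\X$. Then $\widehat{\bm U}$ is a uniformly distributed orthonormal frame, independent of $\X'\X$. Both $A$ and $\bm\alpha=\widehat{\bm D}\widehat{\bm V}'\bb/\sqrt{N_1}$ are functions of $\X'\X$, and
\[
\tilde{\bm y}=\bm W\bm\alpha+\sigma n_1^{-1/2}\bm\varepsilon,\qquad\norm{\bm\alpha_{T^c}}^2=N_1^{-1}\norm{\Q_T\X\bb}^2\quad(T\subseteq[r_1]).
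\]
For a fixed unit vector $\bm v$, we have $\E\norm{\bm W\bm v}^2=1$ and $\Pr(|\norm{\bm W\bm v}^2-1|>1/8)\le2e^{-cn}$ \citep{DG}. Let $T$ range over the unions of three members of $\mathcal A(d,g)$, and let $\bm W_T$ hold the corresponding columns. A union bound over $T$ and over nets of size $9^{3d}$ shows that the event
\[
\mathcal B=\{\norm{\bm W_T'\bm W_T-\bm I}\le1/4\text{ for all such }T\}
\]
has probability at least $1-Ce^{-cn}$.

At iteration $i$, take $T=A\cup A_{i-1}\cup A_i$. The vector $\bm\alpha^i$ is at least as close to $\bm h_T$ as $\bm\alpha_A$ is. So on $\mathcal B$,
\[
\norm{\bm\alpha^i-\bm\alpha_A}\le2\norm{\bm h_T-\bm\alpha_A}\le\tfrac12\norm{\bm\alpha^{i-1}-\bm\alpha_A}+2Y,\qquad
Y=2\norm{\bm W\bm\alpha_{A^c}}+\frac{\sigma}{\sqrt{n_1}}\max_T\norm{\bm W_T'\bm\varepsilon}.
\]
Iterating gives $\norm{\bm\alpha_{A_n^c}}\le\norm{\bm\alpha-\bm\alpha^n}\le\norm{\bm\alpha_{A^c}}+2^{-n}\norm{\bm\alpha}+4Y$. By independence and Proposition \ref{prop:pc}, $\E\norm{\bm W\bm\alpha_{A^c}}^2=\E\norm{\bm\alpha_{A^c}}^2\le C\Psi$. Chi-squared tail bounds give $\E[\max_T\norm{\bm W_T'\bm\varepsilon}^2;\mathcal B]\le Ck_*$, and $\E\norm{\bm\alpha}^2=\norm{\bm b}^2$. Therefore
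\[
\E\big[\norm{\bm\alpha_{A_n^c}}^2\wedge\norm{\bm b}^2\big]\le C(\Psi+\pen).
\]
Lemma \ref{lem:transfer} and \eqref{eq:ols} now give $R(\hat\bb_{d,g})\le C(\Psi+\pen)$.

\emph{Validation.} Condition on the candidates $\hat\bb_m$, of which there are at most $1+(r\wedge n)^2$. Let $*$ index the candidate found above, and let $\hat m$ index the output. Let $\bm f_m$ have entries $\bm x_i'(\hat\bb_m-\bb)$ for $i$ in fold 3, and let $\bm\varepsilon$ now denote the errors in that fold. Taking maxima over the candidates with $\hat\bb_m\ne\bb$, put
\[
\chi=\max_m\frac{|\bm\varepsilon'\bm f_m|}{\norm{\bm f_m}},\qquad\Gamma=\max_m\frac{n_1\norm{\hat\bb_m-\bb}_{\Sig}^2}{\norm{\bm f_m}^2}.
\]
The choice of $\hat m$ gives $\norm{\bm f_{\hat m}}^2-\norm{\bm f_*}^2\le2\sigma\chi(\norm{\bm f_{\hat m}}+\norm{\bm f_*})$, and so
\[
\norm{\hat\bb_{\hat m}-\bb}_{\Sig}^2\le\Gamma\,(\norm{\bm f_*}+2\sigma\chi)^2/n_1 .
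\]
Each ratio in $\chi$ is the absolute value of a standard normal variable, so $\E\chi^4\le C\log^2(2+r)$. Each ratio in $\Gamma$ is $n_1$ divided by a chi-squared variable with $n_1$ degrees of freedom, so $\E\Gamma^2\le4+Cn^2e^{-cn}\le C$. By the Cauchy--Schwarz inequality, the conditional risk is at most $C\{\norm{\hat\bb_*-\bb}_{\Sig}^2+t\log(2+r)\}$. Since $t\log(2+r)\le\pen$, taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
The risk of an equivariant estimator does not depend on $\bm V$, so it equals $\bar R$. Apply Lemma \ref{lem:lower}, Theorem \ref{thm:adapt} and the inequality $ut\le\pen$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
\emph{Upper bound.} The estimator $\bm 0$ has risk at most $\tau^2$. Least squares has risk at most $2pt$ if $p\le n/4$, and otherwise $\sigma^2\le4pt$. For $j\ne k$,
\[
\frac{\lambda_k^2}{(\lambda_j-\lambda_k)^2}\le(1-e^{-\gamma|j-k|})^{-2}\le2+\frac2{\gamma^2(j-k)^2}.
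\]
Take $J=\supp\bm b$ and use $\sum_{m\ge1}(t\wedge a^2/m^2)\le2a\sqrt t$. This gives
\[
\Psi\le u^*t+\frac{2p\tau^2}N+\frac C\gamma\sqrt{\frac tN}\sum_j|b_j|,\qquad\sum_j|b_j|\le\tau\sqrt{u^*}.
\]
Since $\pen\le Ctu^*\log(ep/u^*)$, Theorem \ref{thm:adapt} gives the remaining bound.

\emph{Lower bound.} It suffices to show that $R^*(u^*,\tau)\ge c\min\{\tau^2,pt,T\}$ for each of the three summands $T$. By Theorem \ref{thm:minimax}, $R^*(u^*,\tau)\ge\Psi/62$ for every $\bm b$ in the class.

For the first summand, take $u^*$ entries equal to $\tau/\sqrt{u^*}$. Then $\Psi\ge\tau^2\wedge u^*t$, which is enough if $p/u^*$ is bounded. If $p/u^*$ exceeds a large constant, fix $\bm V$ and use the standard sparse regression argument \citep{RWY}. There are $\exp\{cu^*\log(ep/u^*)\}$ binary vectors with $u^*$ ones and mutual Hamming distances at least $u^*/2$. Scale them to squared norm $c\min\{\tau^2,tu^*\log(ep/u^*)\}$. The Kullback--Leibler divergence between two such models is $\norm{\bm b-\tilde{\bm b}}^2/(2t)$, so Fano's inequality gives the claim.

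For the second summand, take $\bm b=(0,\dots,0,\tau)'$. Then $\rho_k(\{p\})\ge\tau^2/N$ for all $k$, so $\Psi\ge\min\{\tau^2,pt,p\tau^2/N\}$.

For the third summand, let $s=\lfloor p/u^*\rfloor$, and put $b_j=\tau/\sqrt{u^*}$ at $j=s,2s,\dots,u^*s$ and $b_j=0$ elsewhere. Let $m_0=\tau/(\gamma\sqrt{u^*Nt})$. If such a $j$ is not in $J$, it contributes $\tau^2/u^*$ to $\Psi(J)$. If it is in $J$, then $1-e^{-\gamma m}\le\gamma m$ gives $\rho_{j-m}(J)\ge t$ for every integer $0\le m<s$ with $m\le m_0$. These indices contribute at least $t(s\wedge m_0)$, and they are disjoint for different $j$. Hence
\[
\Psi\ge\min\Big\{\tau^2,\ \frac{pt}2,\ \frac\tau\gamma\sqrt{\frac{u^*t}N}\Big\}.\qedhere
\]
\end{proof}

\end{document}
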